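\documentclass[oneside,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2cm,bottom=2cm,right=2.5cm,left=2.5cm]{geometry}
\usepackage{natbib}
\allowdisplaybreaks

\newcommand{\Sq}{\mathbb{S}^q}
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Rk}{\mathcal{R}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dK}{d_{\mathrm{K}}}
\newcommand{\en}{\varepsilon_n}
\newcommand{\inlaw}{\rightsquigarrow}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{A uniform limit theorem for Sobolev tests of uniformity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
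Sobolev tests of uniformity add up a kernel over the pairs of a sample. We show that one explicit law, a chi-squared series plus an independent compound Poisson variable, approximates the null distribution for every measurable kernel on every sphere. The Kolmogorov error is at most $n^{-1/2}$ times a power of $\log n$, with absolute constants and no condition on moments, eigenvalues, or dimension. Over all compact homogeneous spaces, this is the optimal rate of approximation by infinitely divisible laws, up to the logarithmic factor. A shift of the chi-squared part gives the local power. In particular, the local power conjectured for the stereographic test is correct on $\Sq$ for $q\geq3$, but not on $\mathbb{S}^2$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $X_1,\ldots,X_n$ be an independent sample from a distribution $\mathrm{P}$ on the unit sphere $\Sq\subset\R^{q+1}$, $q\geq1$. Many tests of $\Hcal_0:\mathrm{P}=\mathrm{Unif}(\Sq)$ reject for large values of
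\begin{align}
U_n=\sum_{1\leq i<j\leq n}\psi(\theta_{ij}),\qquad \theta_{ij}:=\cos^{-1}(X_i'X_j).\label{eq:sob}
\end{align}
Among them are the Sobolev tests of \cite{Gine1975}, counts of close pairs, and the stereographic test of \cite{FG2024}. For the latter, the kernel $\psi$ has infinite variance on $\mathbb{S}^2$ and no mean on $\mathbb{S}^1$. Its null distribution was obtained in that paper only for $q\geq3$, and its local power was conjectured. This raises the question of what can be said about \eqref{eq:sob} when nothing is assumed about $\psi$.

The available theory proceeds regime by regime. The limit is a chi-squared series for a fixed square-integrable kernel \citep{Gine1975,Gregory1977}. It can be normal if the kernel concentrates \citep{Hall1984} or the dimension grows \citep{PV2016,Ebner2025}. Rare or heavy-tailed summands lead to Poisson, stable, and other infinitely divisible limits \citep{SB1978,JJ1986,Dabrowski2002}. Error bounds for the chi-squared approximation depend on the kernel. Those of order $n^{-1}$ involve its moments and leading eigenvalues \citep{BG1999}. Those that let the kernel vary with $n$ need moment conditions \citep{Huang2023,CK2026}, and with third moments the error can be as large as $n^{-1/12}$ \citep{HO2024}.

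For sums of independent variables there is a result with no regimes. \cite{Kolmogorov1956} proved that a sum of $n$ independent and identically distributed variables is close to an infinitely divisible law, uniformly over the distribution of the summands. Arak showed that the optimal rate is $n^{-2/3}$; see \cite{AZ1988}. The corresponding statement is false for general $U$-statistics.

This article shows that it is true for all statistics \eqref{eq:sob}, and for their analogues on any compact homogeneous space. Over this class, the optimal rate is $n^{-1/2}$ up to logarithms. Section \ref{sec:motiv} motivates the approximating law and Section \ref{sec:law} defines it. Sections \ref{sec:null} and \ref{sec:power} contain the results under the null hypothesis and under local alternatives. Section \ref{sec:stereo} returns to the stereographic test. All proofs are collected in the Appendix.

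\section{Motivation}
\label{sec:motiv}

Two kernels display the behaviors that a general approximation must contain. If $\psi(\theta)=\cos\theta$, then $U_n$ is an affine function of the Rayleigh statistic. Its summands are pairwise independent, yet its limit is chi-squared. If $\psi(\theta)=1_{\{\theta\leq\theta_0\}}$ and $\Prob[\theta_{12}\leq\theta_0]$ is of order $n^{-2}$, then $U_n$ is nearly Poisson. A singular kernel mixes both behaviors, possibly with no gap between them. For the stereographic kernel on $\mathbb{S}^2$, all dyadic ranges of small angles contribute about the same variance.

The following heuristic suggests where to cut. Suppose that the largest values of the kernel, with total probability $p$, are replaced by independent Poisson jumps. The dependence that is ignored has relative size $p^{1/2}$. In exchange, there are about $n^2p$ jumps, and their sum gives mass at most of order $(n^2p)^{-1/2}$ to any interval shorter than the cutting level. This hides the discreteness of the remaining summands. The two errors balance at $p=1/n$, where both equal $n^{-1/2}$.

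\section{Approximating distribution}
\label{sec:law}

Let a compact metrizable group $G$ act continuously and transitively on a compact metric space $\X$, and let $\nu$ be the invariant probability measure. A \emph{kernel} is a Borel function $h:\X^2\to\R$ with $h(x,y)=h(y,x)=h(\gamma x,\gamma y)$ for all $\gamma\in G$. The null hypothesis is $\Hcal_0:\mathrm{P}=\nu$, and
\begin{align*}
U_n:=\sum_{1\leq i<j\leq n}h(X_i,X_j),\qquad N:=\binom{n}{2}.
\end{align*}
Means and norms of kernels refer to $\nu^2:=\nu\otimes\nu$. Adding a constant to $h$ only shifts $U_n$, so we assume that zero is a median of $h$. Define
\begin{align*}
b:=\min\{u\geq0:\nu^2(|h|>u)\leq1/n\},\qquad h_0:=h1_{\{|h|\leq b\}},\qquad \sigma:=\|h_0\|_2.
\end{align*}
The space $L^2_0(\nu)$ of centered functions has an orthonormal basis $\{\phi_k\}$ of eigenfunctions of the integral operator with kernel $h_0$. Let $\{\lambda_k\}$ be the eigenvalues. The approximating variable is
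\begin{align}
Z_n:=N\,\E[h_0]+\frac{n}{2}\sum_{k}\lambda_k(\zeta_k^2-1)+J.\label{eq:Z}
\end{align}
Here the $\zeta_k$ are standard normal, $J$ is compound Poisson with L\'evy measure $N\nu^2(h\in\cdot\,,|h|>b)$, and all of them are independent. The law of $Z_n$ is infinitely divisible. Cutting at a quantile goes back to \cite{Kolmogorov1956}, where the central part is normal.

For $\X=\Sq$ and $G=\mathrm{SO}(q+1)$, the kernels are the functions of the angle. The series in \eqref{eq:Z} is then $\sum_{k\geq1}w_k(Y_k-d_{k,q})$, where $d_{k,q}$ is the dimension of the spherical harmonics of degree $k$, the $Y_k\sim\chi^2_{d_{k,q}}$ are independent, and
\begin{align*}
w_k=\E_{\Hcal_0}\big[h_0(X_1,X_2)\,C_k^{(q-1)/2}(\cos\theta_{12})\big]\big/C_k^{(q-1)/2}(1).
\end{align*}
For $q=1$, the ratio of Gegenbauer polynomials is read as $\cos(k\theta_{12})$. Thus $Z_n$ is determined by one-dimensional integrals.

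\section{Null distribution}
\label{sec:null}

Write $\dK(Y,Y'):=\sup_x|\Prob[Y\leq x]-\Prob[Y'\leq x]|$.

\begin{theorem}\label{thm:null}
There is an absolute constant $C$ such that, for every connected $G$, every $\X$, every kernel $h$, and every $n\geq3$, under $\Hcal_0$,
\begin{align*}
\dK(U_n,Z_n)\leq C(\log n)^Cn^{-1/2}.
\end{align*}
In particular, this holds for every statistic \eqref{eq:sob}, uniformly in $\psi$ and $q\geq1$.
\end{theorem}

The quantiles of $Z_n$ therefore calibrate every such test, even when the kernel and the dimension change with $n$ and $U_n$ has no limit law.

On no sphere can the exponent $1/2$ be improved for $Z_n$. Take $\psi(\theta)=1_{\{\theta\leq\theta_0\}}$ with $\Prob[\theta_{12}\leq\theta_0]=2/n$. Then $Z_n$ has a continuous law. However, $U_n$ is integer-valued with variance at most $n$, so it has an atom of order at least $n^{-1/2}$.

The next result covers all compact groups. It shows that, over this class, no other choice of infinitely divisible law gives a better exponent. Let
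\begin{align*}
\Delta_n:=\sup_{G,\X,h}\ \inf_{D}\ \dK(U_n,D),
\end{align*}
where $U_n$ is taken under $\Hcal_0$ and $D$ ranges over the infinitely divisible laws.

\begin{theorem}\label{thm:rate}
There are absolute constants $c,C>0$ such that, for all large $n$,
\begin{align*}
c\,n^{-1/2}\leq\Delta_n\leq C(\log n)^Cn^{-1/2}.
\end{align*}
\end{theorem}

If $G$ is disconnected, the approximating law is again a shifted chi-squared series plus a compound Poisson variable. The only change is that a rank-one term may have to be removed from $h$ before cutting (Lemma \ref{lem:cases}). This case includes Pearson's statistic with any number of equiprobable cells. It also includes sums of any symmetric pairwise rank statistic over $n$ independent continuous variables, as used by \cite{LD2018}, for any number of observations.

Infinitely divisible laws are closed under weak limits. Hence every limit law of affinely normalized statistics $U_n$ is infinitely divisible, however $\X$ and $h$ vary. Invariance is essential here. If $h(x,y)=xy$ and the $X_i$ are Bernoulli with mean $1/n$, then $U_n\inlaw\binom{\Pi}{2}$ with $\Pi$ Poisson. This limit charges $0$ and $1$ but not $2$, so it is not infinitely divisible.

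The powers of $\log n$ given by the proof are large, and we do not know whether they can be removed. The lower bound in Theorem \ref{thm:rate} uses the two-point space, and we do not determine the best rate over spheres alone.

\section{Power against local alternatives}
\label{sec:power}

For $g\in L^2_0(\nu)$, let $Z_n(g)$ be the variable \eqref{eq:Z} with $\zeta_k$ replaced by $\zeta_k+\int g\phi_k\,\rd\nu$. On $\Sq$, this makes $Y_k$ noncentral, with noncentrality equal to the squared norm of the component of $g$ of degree $k$. The Poisson part does not change.

\begin{theorem}\label{thm:power}
Let $G$ be connected, $n\geq3$, and $M>0$. Let $g\in L^2_0(\nu)$ satisfy $\|g\|_2\leq M$ and $\|g\|_\infty\leq\log n$. If the sample has density $1+g/\sqrt{n}$ with respect to $\nu$, then, for every kernel $h$,
\begin{align*}
\dK(U_n,Z_n(g))\leq n^{-1/2}\exp\big(C_M\sqrt{\log n}\big),
\end{align*}
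where $C_M$ depends only on $M$.
\end{theorem}

\section{The stereographic test}
\label{sec:stereo}

The statistic of \cite{FG2024} is $T_n(a)=(2/n)(U_n-\E_{\Hcal_0}[U_n])$, with $\psi(\theta)=\cot(\theta/2)+a\tan(\theta/2)$ and $a\in[-1,1]$. Theorem \ref{thm:null} calibrates it for all $q\geq2$. On the circle the centering does not exist, but the theorem still calibrates the test based on $U_n$.

Consider the alternatives with density proportional to $x\mapsto f(\kappa_nx'\mu)$, where $\mu\in\Sq$, $f(0)=1$, and $\kappa_n=\kappa n^{-1/(2k_v)}$. Here $k_v=1$ if $a<1$, $k_v=2$ if $a=1$, and $f$ is $k_v$ times differentiable at zero. The cited paper derives the local power of the statistic truncated at a fixed degree. It conjectures that $T_n(a)$ behaves analogously, with the same detection threshold.

\begin{corollary}\label{cor:stereo}
Under these alternatives, the following holds as $n\to\infty$.
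\begin{enumerate}
\item[(i)] If $q\geq3$, then $T_n(a)\inlaw\sum_{k\geq1}w_{k,q}(Y_k-d_{k,q})$, where $w_{k,q}$ is the eigenvalue of $\psi$ on the harmonics of degree $k$. The $Y_k$ are independent chi-squared variables with $d_{k,q}$ degrees of freedom. Only $Y_{k_v}$ is noncentral, with noncentrality $d_{k_v,q}f^{(k_v)}(0)^2\kappa^{2k_v}\prod_{\ell=0}^{k_v-1}(2\ell+q+1)^{-2}$.
\item[(ii)] If $q=2$, the Kolmogorov distance between the null and non-null laws of $T_n(a)$ tends to zero. Hence the power tends to the level, for every $\kappa$.
\end{enumerate}
\end{corollary}

Part (\textit{i}) can also be derived from \cite{Gregory1977}. Part (\textit{ii}) shows that the conjecture fails on $\mathbb{S}^2$.

\appendix

\section{Proofs}

The proof compares characteristic functions and then inverts them. The usual inversion integral $\int|\cdot|\,\rd t/|t|$ cannot be used directly, because the values of $h$ may occupy arbitrarily many scales. As in Arak's method for independent sums \citep{AZ1988}, we use the arithmetic structure that concentration forces on the jumps.

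\subsection{Preliminaries}

The sample is drawn from $\nu$ unless stated otherwise. The letters $c,C$ denote positive absolute constants, and $n$ is larger than an absolute constant. Put $L:=\lceil\log n\rceil$ and $\Lambda:=L^{61}$. The symbol $\en$ stands for any bound of the form $CL^Cn^{-1/2}$. Let $\zeta$ be the isonormal Gaussian process on $L^2_0(\nu)$ with $\zeta(\phi_k)=\zeta_k$, and write
\begin{align*}
W(g):=\frac{1}{\sqrt n}\sum_{i=1}^n g(X_i),\quad F_\beta:=\prod_{i<j}e^{\ii\beta(X_i,X_j)},\quad Q(Y,\tau):=\sup_x\Prob[x\leq Y\leq x+\tau].
\end{align*}
We use the following facts, in which $k$ is a kernel.
\begin{enumerate}
\item[(F1)] By transitivity, the law of $k(x,X_2)$ does not depend on $x$. Hence $k(X_1,X_2)$ is independent of $X_1$, and centered kernels are degenerate. Schur's test gives $\|k\|_{\mathrm{op}}\leq\|k\|_1$, also for complex $k$.
\item[(F2)] An invariant subspace of $L^2(\nu)$ of finite dimension $r$ consists of continuous functions, and the squares of an orthonormal basis add up to the constant $r$. Eigenspaces of $k$ are invariant. So the restriction of $k$ to an invariant subspace spanned by $r$ eigenfunctions is a kernel with constant diagonal, bounded by $\sqrt r\|k\|_2$.
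\item[(F3)] If $k$ is centered, the bounded differences inequality gives
\[
\Prob\Big[\Big\|\sum_{j\leq m}k(\cdot,X_j)\Big\|_2>(1+u)\sqrt m\|k\|_2\Big]\leq e^{-u^2/2},\qquad u\geq0.
\]
\item[(F4)] If $k$ is centered, $p\geq1$, and the $\epsilon_i$ are fixed signs, then
\[
\Prob\Big[\Big|\sum_{i\neq j\leq m}\epsilon_i\epsilon_jk(X_i,X_j)\Big|>Cp^2(m\|k\|_2+\|k\|_\infty)\Big]\leq Ce^{-p}.
\]
This is Theorem 3.3 of \cite{GLZ2000} after decoupling. By (F1), its four parameters are at most $C(m\|k\|_2+\|k\|_\infty)$.
\item[(F5)] $Q(Y,\tau)\leq C\tau\int_{|t|\leq1/\tau}|\E e^{\ii tY}|\,\rd t$. The reverse inequality holds, up to a constant, if the characteristic function is nonnegative \citep{Esseen1968}.
\end{enumerate}

\begin{lemma}\label{lem:cases}
After adding a constant to $h$, one can write $h=\lambda\,s\otimes s+h'$ and choose $b\geq0$ such that $\Sigma:=\{|h'|>b\}$ satisfies $\nu^2(\Sigma)\leq2/n$, $\nu^2(|h'|\geq b)\geq1/n$, and one of the following holds. Here $\sigma,\lambda_k,\phi_k$ refer to $h_0:=h'1_{\Sigma^c}$.
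\begin{enumerate}
\item[(I)] The term $\lambda\,s\otimes s$ is absent, all quantities are those of Section \ref{sec:law}, and $\sum_{k\geq2}\lambda_k^2\geq10^{-3}\sigma^2$ when the nonzero eigenvalues are ordered by decreasing modulus.
\item[(II)] $s=\phi_1$ takes the values $\pm1$, $s\otimes s$ is a kernel, $|\lambda+\lambda_1|\geq\sigma$, and $\sum_{k\geq2}\lambda_k^2\geq\sigma^2/2$.
\end{enumerate}
If $G$ is connected, then (I) holds.
\end{lemma}

\begin{proof}
Start from the quantities of Section \ref{sec:law}. Zero is a median of $h_0$, and a mean is within one standard deviation of a median. Hence $\sum_k\lambda_k^2=\Var(h_0)\geq\sigma^2/2$. If (I) fails, then $\lambda_1$ is simple and $|\lambda_1|\geq0.7\sigma$. By (F2), $s:=\phi_1$ is continuous and centered with $s^2=1$, so $G$ is disconnected.

Put $\eta:=10^{-3/2}\sigma$, so that $\|h_0-\E[h_0]-\lambda_1s\otimes s\|_2\leq\eta$. By Chebyshev's inequality, the conditional medians of $h$ on $\{s\otimes s=\pm1\}$ are within $3\eta$ of $\E[h_0]\pm\lambda_1$. Subtracting these medians gives $h'=h-\mathrm{const}-\lambda\,s\otimes s$, with $|\lambda-\lambda_1|\leq3\eta$ and $\|h'1_{\{|h|\leq b\}}\|_2\leq4\eta$.

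Let $b'$ be the least number with $\nu^2(|h'|>b')\leq2/n$, and let $\sigma'$ be the norm of $h_0':=h'1_{\{|h'|\leq b'\}}$. The set $\{|h'|\geq b',|h|\leq b\}$ has measure at least $1/n$. Therefore $b'^2/n\leq16\eta^2$ and $\sigma'^2\leq32\eta^2$. By (F1), $s$ is an eigenfunction of $h_0'$, with eigenvalue at most $\sigma'$ in modulus. Moreover $|\lambda|\geq0.6\sigma\geq2\sigma'$. Finally, both conditional medians of $h_0'$ are zero, so the squares of its other eigenvalues on $L_0^2(\nu)$ add up to $\E[\Var(h_0'\mid s\otimes s)]\geq\sigma'^2/2$. Thus (II) holds with $b'$.
\end{proof}

We fix this decomposition. Let $\bar\lambda_k:=\lambda_k$, except that $\bar\lambda_1:=\lambda+\lambda_1$ in case (II). Let
\[
Z:=N\,\E[h_0]+\frac n2\sum_k\bar\lambda_k(\zeta_k^2-1)+J,\qquad \tau_*:=\Lambda^6\max(b,\sqrt n\,\sigma),
\]
where $J$ has L\'evy measure $N\nu^2(\{h'\in\cdot\}\cap\Sigma)$. In case (II) we replace $\zeta_1$ in $Z$ by an independent copy of $W(s)$. In case (I), $Z=Z_n$.

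\subsection{Three estimates for products over pairs}

For a square-integrable kernel $\beta$ with eigenvalues $\mu_k$ on $L^2(\nu)$, put
\[
\Rk(\beta):=\sum_k\min(1,n^2\mu_k^2)=\min_R\big\{\mathrm{rank}(R)+n^2\|\beta-R\|_2^2\big\}.
\]
The second expression gives $\Rk(\beta+\beta')\leq2\Rk(\beta)+2n^2\|\beta'\|_2^2$. Applying (F2) to the eigenvalues with $n|\mu_k|>1$ gives, for any $E\subset\X^2$,
\begin{align}
n^2\|\beta1_E\|_2^2\leq2\Rk(\beta)\big(1+n^2\|\beta\|_2^2\,\nu^2(E)\big).\label{eq:sparse}
\end{align}
The first estimate starts from the symmetrization used by \cite{Gotze1979}.

\begin{lemma}\label{lem:quad}
Let $\beta$ be a kernel with $|\beta|\leq\pi$, $\|\beta\|_2^2\leq21/n$, and $\Rk(\beta)\geq L^{60}$. Then $|\E[F_\beta\prod_iA(X_i)]|\leq e^{-L^5}$ for every function $A$ with $|A|\leq1$.
\end{lemma}

\begin{proof}
Let $m:=\lfloor nL^{-50}\rfloor$ and $\Rk:=\Rk(\beta)$. Let $v:=\sum_{i\leq2m}\epsilon_i\beta(X_i,\cdot)$, with $m$ signs of each kind, so that $\int v\,\rd\nu=0$. The Cauchy--Schwarz inequality in the last $n-m$ observations gives
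\begin{align}
\Big|\E\Big[F_\beta\prod_iA(X_i)\Big]\Big|^2\leq\E\Big|\int e^{\ii v}\,\rd\nu\Big|^{n-m}.\label{eq:weyl}
\end{align}
Each of the next three bounds fails with probability at most $Ce^{-L^6}$.

First, let $k$ be the centered kernel obtained from $\beta$ by replacing each eigenvalue $\mu_j$ on $L^2_0(\nu)$ by $\min(\mu_j^2,n^{-2})$. Its diagonal is a constant between $(\Rk-1)/n^2$ and $\Rk/n^2$. Also $\|k\|_\infty\leq\Rk/n^2$ and $\|k\|_2\leq\sqrt{\Rk}/n^2$. By (F4) with $p=L^6$,
\[
\|v\|_2^2\geq\sum_{i,j}\epsilon_i\epsilon_jk(X_i,X_j)\geq m\Rk/n^2.
\]

Second, let $E:=\{|\beta|>L^{-7}\}$, and define $v'$ as $v$ with $\beta1_{E^c}$ in place of $\beta$. Bernstein's inequality gives $\Prob[|v'(y)|>1/2]\leq2e^{-cL^7}$ for each $y$. By Markov's inequality, $\nu(|v'|>1/2)\leq n^{-10}$.

Third, let $p_E:=\nu^2(E)\leq21L^{14}/n$. By \eqref{eq:sparse}, also $p_E\leq CL^{28}\Rk/n^2$. Let $D(y)$ be the number of $i\leq2m$ with $(X_i,y)\in E$. Then $\int D(D-1)\,\rd\nu=\sum_{i\neq j}k'(X_i,X_j)$, for a kernel $k'$ with $0\leq k'\leq p_E$ and mean $p_E^2$. By (F4),
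\[
\int D(D-1)\,\rd\nu\leq4m^2p_E^2+CL^{12}(mp_E^{3/2}+p_E)\leq CL^{-36}mp_E\leq CL^{-8}m\Rk/n^2.
\]

Now $|v|\leq\pi D+|v'|$. So the three bounds show that the set $\{|v|>\pi+1\}$ carries at most a fraction $CL^{-8}$ of $\|v\|_2^2$. Since $\int D\,\rd\nu=2mp_E$, they also show that $\|v\|_2^2\leq1$. Hence $|\int e^{\ii v}\rd\nu-1|\leq1/2$, and the argument $z$ of this integral satisfies $|z|\leq1$. As $\pi+2<2\pi$ and $\int(v-z)^2\rd\nu\geq\|v\|_2^2$, we obtain
\[
1-\Big|\int e^{\ii v}\,\rd\nu\Big|=\int(1-\cos(v-z))\,\rd\nu\geq c\int_{\{|v|\leq\pi+1\}}(v-z)^2\,\rd\nu\geq cm\Rk/n^2.
\]
The right side of \eqref{eq:weyl} is therefore at most $Ce^{-L^6}+e^{-cL^{10}}$.
\end{proof}

\begin{lemma}\label{lem:lin}
Let $B\geq1$, let $p\geq1$ be an integer, and let $\beta$ be a kernel with $n\|\beta\|_2\leq B$. If $|A|=1$ and $n\Var(A(X_1))\geq Cp^3B^2$, with $C$ large enough, then $|\E[F_\beta\prod_iA(X_i)]|\leq e^{-p}$.
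\end{lemma}

\begin{proof}
We show that the two factors are concentrated on different orders of the Hoeffding decomposition. We may assume that $\beta$ is centered. Note that $B\leq\sqrt n$. For a set $S$ of $p$ indices, let $D_S:=\prod_{i\in S}(\mathrm{Id}-\E_i)$, where $\E_i$ integrates out $X_i$. Condition on the $X_j$ with $j\notin S$, and put $v:=\sum_{j\notin S}\beta(\cdot,X_j)$. Up to a constant of modulus one, $F_\beta$ is the product of the factors $e^{\ii v(X_i)}$ and $e^{\ii\beta(X_i,X_j)}$ with indices in $S$.

Expand this product as follows. Take the first index $i\in S$ that appears in no marked factor. Write the product of the remaining factors that contain $i$ as
\[
z_1\cdots z_l=1+\sum_{j\leq l}(z_j-1)z_{j+1}\cdots z_l,\qquad l\leq p,
\]
and mark $z_j-1$. The term coming from $1$ does not depend on $X_i$, so $D_S$ annihilates it. Repeating the step leaves at most $p^p$ terms, in which every index appears in a marked factor.

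Each marked factor contains an index that is absent from the earlier ones. We integrate their squared moduli in reverse order, using (F1). A factor of the first kind introduces one index and has norm at most $\|v\|_2$. A factor of the second kind introduces at most two and has norm at most $B/n\leq(B/\sqrt n)^2$. Thus each term has conditional $L^2$ norm at most $\max(\|v\|_2,B/\sqrt n)^p$. By (F3), $\E|D_SF_\beta|^2\leq(Cp^3B^2/n)^p$.

Let $F^{(d)}$ be the Hoeffding component of $F_\beta$ of order $d$. Since $\sum_S\E|D_SF_\beta|^2=\sum_d\binom dp\E|F^{(d)}|^2$, for $d_0\geq p$ we get
\[
\sum_{d\geq d_0}\E|F^{(d)}|^2\leq(Cp^3B^2/d_0)^p.
\]
The squared norms of the Hoeffding components of $\prod_iA(X_i)$ are the binomial probabilities with parameters $n$ and $\Var(A(X_1))$. For $d_0:=n\Var(A(X_1))/2$, those of order below $d_0$ add up to at most $e^{-d_0/4}$. Orthogonality and the Cauchy--Schwarz inequality finish the proof.
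\end{proof}

The third estimate is a Lindeberg replacement. For a centered kernel $\alpha$ with eigenpairs $(\alpha_l,f_l)$, put $I(\alpha):=\frac n2\sum_l\alpha_l(\zeta(f_l)^2-1)$.

\begin{lemma}\label{lem:lind}
Let $B\geq1$. Let $\alpha,\beta$ be kernels such that $\alpha$ is centered, $n\|\alpha\|_2\leq B$, $n\|\beta\|_2\leq B$, and $\|\beta-\alpha\|_1\leq Bn^{-3/2}$. Let $\phi:\X\to\R^r$ be centered with $|\phi|\leq B$. Let $\Theta:\R^r\to\mathbb{C}$ and its derivatives up to order three be bounded by $B$. Then, with $\mu:=\E[e^{\ii\beta}]$ and $z:=\mu e^{\|\alpha\|_2^2/2}$,
\[
\big|\E[\Theta(W(\phi))F_\beta]-z^N\E[\Theta(\zeta(\phi))e^{\ii I(\alpha)}]\big|\leq CB^Cn^{-1/2}\max(1,|z|^N).
\]
\end{lemma}

\begin{proof}
We may assume $B\leq n^{1/10}$. In this proof, $O(\cdot)$ hides factors $CB^C$. The kernel $\gamma:=e^{\ii\beta}/\mu-1$ is centered with $\|\gamma\|_2=O(n^{-1})$. Taylor's formula gives $|\mu-1|=O(n^{-3/2})$, and $\delta:=\gamma-\ii\alpha$ satisfies $\|\delta\|_{\mathrm{op}}\leq\|\delta\|_1=O(n^{-3/2})$.

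Let $\zeta^{1},\ldots,\zeta^{n}$ be independent copies of $\zeta$. Define $H_k$ from $\Theta(W(\phi))F_\beta$ by the following changes:
\begin{itemize}
\item replace $\phi(X_j)$ by $\zeta^j(\phi)$ for $j>k$;
\item replace $\beta(X_i,X_j)$ by $\zeta^j(\alpha(X_i,\cdot))$ for $i\leq k<j$, and by $\sum_l\alpha_l\zeta^i(f_l)\zeta^j(f_l)$ for $k<i<j$;
\item multiply by $z^{N-\binom k2}$.
\end{itemize}
Take $\zeta=n^{-1/2}\sum_j\zeta^j$. The phase in $H_0$ then differs from $I(\alpha)$ by a variable of $L^2$ norm at most $\sqrt n\|\alpha\|_2$. So it suffices to compare $\E H_k$ with $\E H_{k-1}$ to within $O(n^{-3/2})\max(1,|z|^N)$.

Put $u(x):=\sum_{j>k}\zeta^j(\alpha(x,\cdot))$ and $v(x):=\sum_{j<k}\alpha(x,X_j)$. Let $w$ be the argument of $\Theta$ without its $k$th term. Apart from a common factor of modulus at most $\max(1,|z|^N)$, which does not involve the $k$th variable, $H_k$ and $H_{k-1}$ equal
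\[
\mu^{k-1}a(X_k)\prod_{j<k}(1+\gamma(X_k,X_j))\quad\text{and}\quad z^{k-1}\Theta\big(w+\zeta^k(\phi)/\sqrt n\big)e^{\ii\zeta^k(u+v)},
\]
where $a(x):=\Theta(w+\phi(x)/\sqrt n)e^{\ii u(x)}$. We integrate out the $k$th variable and measure errors in $L^1$. By (F3) and Gaussian moments, $\E\|u+v\|_2^3=O(n^{-3/2})$. So the second expression gives $z^{k-1}T+O(n^{-3/2})$, where
\[
T:=\Theta(w)+\int\Big\{\frac{\nabla^2\Theta(w)[\phi,\phi]}{2n}+\frac{\ii(u+v)\nabla\Theta(w)\cdot\phi}{\sqrt n}-\frac{\Theta(w)(u+v)^2}{2}\Big\}\rd\nu.
\]

For the first expression, let $a_0,a_1,a_2$ be the Taylor terms of $a$ in $(\phi/\sqrt n,u)$. Since $u(x)$ is Gaussian with variance $O(n^{-1})$, the remainder after order $j$ is $O(n^{-(j+1)/2})$ in $L^2$. Write the product as $1+e_1+e_2+e_3$, where $e_1,e_2$ are the first two elementary symmetric polynomials in the $\gamma(x,X_j)$ and $e_3$ is the rest. By orthogonality, $e_j=O(n^{-j/2})$ in $L^2$. As $a_1$ and $e_1$ integrate to zero,
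\[
\int a\,(1+e_1+e_2+e_3)\,\rd\nu=a_0+\int(a_2+a_1e_1+a_0e_2)\,\rd\nu+O(n^{-3/2}).
\]
If $f$ is $u$ or $\phi/\sqrt n$, then $\int f(e_1-\ii v)\,\rd\nu=\sum_{j<k}(\delta f)(X_j)$. Given $f$, this has $L^2$ norm at most $\sqrt n\|\delta\|_{\mathrm{op}}\|f\|_2$. So $e_1$ can be replaced by $\ii v$ at cost $O(n^{-3/2})$.

Next, $\int e_2\,\rd\nu=\sum_{i<j<k}(\gamma\circ\gamma)(X_i,X_j)$, where $\circ$ denotes composition of operators. The centered kernel $\gamma\circ\gamma+\alpha\circ\alpha=\delta\circ\gamma+\ii\alpha\circ\delta$ has $L^2$ norm $O(n^{-5/2})$. Using (F1) for the diagonal terms,
\[
\int e_2\,\rd\nu=-\tfrac12\|v\|_2^2+\tfrac{k-1}{2}\|\alpha\|_2^2+O(n^{-3/2}).
\]
The first expression thus gives $\mu^{k-1}\{T+\frac{k-1}2\|\alpha\|_2^2\Theta(w)\}+O(n^{-3/2})$. This equals $z^{k-1}T+O(n^{-3/2})$, because $T-\Theta(w)$ and $n\|\alpha\|_2^2$ are $O(n^{-1})$.
\end{proof}

\subsection{Concentration of the approximating law}

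The next lemma is a simple form of Arak's inverse inequality for concentration functions. For $u\in\R^d$, let $K_\tau(u)$ be the set of points within $\tau$ of some $\sum_j\epsilon_ju_j$ with $\epsilon_j\in\{-1,0,1\}$.

\begin{lemma}\label{lem:arak}
Let $d:=\lceil\log_2(4n)\rceil$. If $Q(J,\tau)\geq1/n$, then there is $u\in\R^d$ such that the L\'evy measure of $J$ gives mass at most $d^2$ to the complement of $K_\tau(u)$.
\end{lemma}

\begin{proof}
Suppose not. Generate $J$ from $d$ independent Poisson processes, each with $2/d$ times its L\'evy measure, by keeping each point with probability $1/2$. Given $u_1,\ldots,u_{j-1}$, the $j$th process has a point $u_j\notin K_\tau(u_1,\ldots,u_{j-1},0,\ldots,0)$ with probability at least $1-e^{-2d}$. If all $d$ choices succeed, the $2^d$ subset sums of the $u_j$ are more than $\tau$ apart. Conditioning on everything except whether these $d$ points are kept gives $Q(J,\tau)\leq2^{-d}+de^{-2d}<1/n$.
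\end{proof}

\begin{lemma}\label{lem:conc}
Let $\tau_*>0$, and let $Z^\circ$ be obtained from $Z$ by deleting jumps of total intensity at most $CL^2$. Then $\tau_*\int_{|t|\leq1/\tau_*}|\E e^{\ii tZ^\circ}|\,\rd t\leq\en$.
\end{lemma}

\begin{proof}
Suppose that $b>\sqrt{2n}\,\sigma$. Then $\nu^2(|h'|=b)<1/(2n)$, so the retained jumps have intensity at least $n/5$. Also $\tau_*=\Lambda^6b$. By Jensen's inequality, the quantity in the statement is at most
\[
\Lambda^6\sup_{|z|>b}\ b\int_{|t|\leq1/b}e^{-n(1-\cos tz)/5}\,\rd t\leq C\Lambda^6n^{-1/2}.
\]

Otherwise $\tau_*$ is of order $\Lambda^6\sqrt n\,\sigma$. Split the series in $Z$ into two independent parts, each with $\sum\bar\lambda_k^2\geq c\sigma^2$. In case (I) split by the parity of $k$, and in case (II) separate $k=1$. By the Cauchy--Schwarz inequality, it suffices to bound $\tau_*\int_{|t|\leq1/\tau_*}|\E e^{\ii tY}|^2\rd t$ for each part $Y$. For a chi-squared part, the integrand is at most $(1+cn^2t^2\sigma^2)^{-1/2}$, which gives $\en$. For the part built from $W(s)$, (F5) bounds the quantity by $CQ(Y-Y',\tau_*)$, with $Y'$ an independent copy of $Y$. By the Berry--Esseen theorem, this is within $Cn^{-1/2}$ of its chi-squared counterpart, which is at most $\en$ by (F5).
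\end{proof}

\subsection{The smoothed approximation}

Let $V$ be a symmetric variable, independent of all others, with a Schwartz density and with characteristic function supported in $[-1,1]$. Let $\Phi$ be its distribution function. Call $\tau>0$ \emph{admissible} if $\tau\geq\tau_*$ and $Q(J,\tau)\geq1/n$.

\begin{proposition}\label{prp:main}
Let $\tau$ be admissible. Let $g$ be centered with $\|g\|_\infty\leq\Lambda$, and let $g=0$ in case (II). Then
\[
\sup_x\Big|\E\Big[\Phi\Big(\frac{x-U_n}{\tau}\Big)e^{\ii W(g)}\Big]-\E\Big[\Phi\Big(\frac{x-Z}{\tau}\Big)e^{\ii\zeta(g)}\Big]\Big|\leq\en.
\]
\end{proposition}

\begin{proof}
Take $u$ from Lemma \ref{lem:arak}. Split $\Sigma$ into $\Sigma_1:=\Sigma\cap\{h'\in K_\tau(u)\}$ and $\Sigma_2:=\Sigma\setminus\Sigma_1$, and put $h_j:=h'1_{\Sigma_j}$ for $j=1,2$. Then $p_2:=\nu^2(\Sigma_2)\leq CL^2/n^2$. Let $U^\circ$ and $Z^\circ$ be $U_n$ and $Z$ without the contribution of $h_2$. In Steps 1--5, $h_2$ may be any kernel that vanishes outside $\Sigma_2$ and takes at most $n^7$ values. Step 6 removes this restriction.

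Let $\Xi$ be the counting measure of the values $h_2(X_i,X_j)$ over the pairs in $\Sigma_2$. Let $\Xi'$ be an independent Poisson process with the same mean. Then $U_n=U^\circ+\int y\,\Xi(\rd y)$, and we may take $Z=Z^\circ+\int y\,\Xi'(\rd y)$. Let $\mathcal C$ be the set of configurations with at most $L^3$ points, so $|\mathcal C|\leq e^{8L^4}$. Put $\varphi(t):=\E e^{\ii tZ^\circ+\ii\zeta(g)}$. The Gaussian integral shows that $|\varphi(t)|\leq|\E e^{\ii tZ^\circ}|$.

Steps 1--4 prove that, for some function $\delta$ with $|\delta(t)|\leq|t|\tau_*$,
\begin{align}
\sum_{\xi\in\mathcal C}\ \sup_{|t|\leq1/\tau}\Big|\E\big[e^{\ii tU^\circ+\ii W(g)};\Xi=\xi\big]-\Prob[\Xi'=\xi]\,e^{\delta(t)}\varphi(t)\Big|\leq\en.\label{eq:cf}
\end{align}
We call an error \emph{negligible} if it is at most $Ce^{-L^5/2}$. Such errors can be summed over $\mathcal C$. By Fourier inversion on a torus, $1_{\{\Xi=\xi\}}$ is an average of unimodular multiples of products $F_\omega$. Here $\omega$ ranges over kernels that vanish outside $\Sigma_2$ and satisfy $|\omega|\leq\pi$, so that $n\|\omega\|_2\leq CL$.

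\medskip
\emph{Step 1: bad frequencies.} Let $|t|\leq1/\tau$, and let $\beta_1$ be $th_1$ reduced modulo $2\pi$ to $(-\pi,\pi]$. Call $t$ \emph{good} if $\Rk(th_0)+n^2\|\beta_1\|_2^2\leq\Lambda$, and \emph{bad} otherwise.

The three terms of $\tilde\beta:=th_0+\beta_1+\omega$ have disjoint supports. Hence $|\tilde\beta|\leq\pi$ and $\|\tilde\beta\|_2^2\leq21/n$. Suppose that $\Rk(\tilde\beta)<L^{60}$. Then \eqref{eq:sparse} with $E=\Sigma$ gives $n^2\|\beta_1+\omega\|_2^2\leq CL^{60}$. It follows that $\Rk(th_0)\leq CL^{60}$, so $t$ is good.

For bad $t$, Lemma \ref{lem:quad} therefore applies for every $\omega$. In case (II), the additional factor coming from $\lambda\,s\otimes s$ is a function of $W(s)$, which takes $n+1$ values. It is thus a combination of exponentials $e^{\ii yW(s)}$ of total weight at most $n+1$. So the expectation in \eqref{eq:cf} is negligible. The same is true of
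\[
|\varphi(t)|\leq\prod_{k\geq2}(1+n^2t^2\lambda_k^2)^{-1/4}\,e^{-N\E[1-\cos\beta_1]}\leq e^{-c\Lambda}.
\]
We set $\delta(t):=0$ for bad $t$.

\medskip
\emph{Step 2: smoothing the large eigenvalues.} Let $t$ be good. Let $\mathcal I$ be the set of $k$ with $n|t\lambda_k|>1$, together with $k=1$ in case (II). Then $r:=|\mathcal I|\leq\Lambda+1$. Put
\[
\phi:=(\phi_k)_{k\in\mathcal I},\qquad\alpha:=t\sum_{k\notin\mathcal I}\lambda_k\phi_k\otimes\phi_k,\qquad\beta:=\alpha+\beta_1.
\]
By (F2), $|\phi|^2=r$ and
\[
e^{\ii tU^\circ}=e^{\ii tN\E[h_0]}\,\Theta(W(\phi))F_\beta,\qquad\Theta(w):=\prod_{k\in\mathcal I}\Theta_k(w_k),\qquad\Theta_k(w):=e^{\ii nt\bar\lambda_k(w^2-1)/2}.
\]
Furthermore,
\begin{align}
n\|\alpha\|_2,\ n\|\beta_1\|_2\leq\Lambda^{1/2},\qquad\|\beta_1\|_1\leq C\Lambda^{1/2}n^{-3/2},\qquad\|\alpha-th_0\|_\infty\leq C\Lambda^{1/2}|t|\sigma.\label{eq:norms}
\end{align}
We construct $\widetilde\Theta$, with $|\widetilde\Theta|\leq C$ and first three derivatives bounded by $L^C$, such that
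\begin{align}
\E\big[(\Theta-\widetilde\Theta)(W(\phi))\,F_\beta e^{\ii W(g)};\Xi=\xi\big]\quad\text{is negligible}.\label{eq:smooth}
\end{align}

Let $p:=\Lambda^2$. Take $0\leq\chi\leq1$ equal to one on $[-p,p]$ and to zero outside $[-2p,2p]$, with $|\chi^{(j)}|\leq(Cp)^j$ for $j\leq p$. By Hoeffding's inequality, replacing each $\Theta_k$ by $\Theta_k\chi$ has a negligible effect. If $|\bar\lambda_k|\leq\sigma$, Cauchy's estimates give
\[
|(\Theta_k\chi)^{(p)}|\leq\big(Cp^2(1+n|t|\sigma)\big)^p\leq(C\sqrt n\Lambda^{-2})^p.
\]
Hence $(\Theta_k\chi)(w)=\int m_k(y)e^{\ii yw}\rd y$, where $|m_k|$ has total mass at most $n$, and mass at most $e^{-p}$ outside $|y|\leq\sqrt n/(8\Lambda)$. This covers every index except $k=1$ in case (II). For that index, $W(s)$ lies in a lattice of span $2/\sqrt n$. On this lattice, Fourier series give the same representation, with $m_1$ of total mass at most $n$ and supported in $|y|\leq\pi\sqrt n/2$.

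Let $\mathcal F_\rho$ be the Fej\'er kernel with Fourier transform $(1-|y|/\rho)_+$. With $\rho:=\Lambda^5$, put
\[
K:=\frac{(r+2)\mathcal F_{(r+2)\rho}-\mathcal F_\rho}{r+1},\qquad\widetilde\Theta_k(w):=\int m_k(y)\widehat K(y)e^{\ii yw}\rd y,\qquad\widetilde\Theta(w):=\prod_{k\in\mathcal I}\widetilde\Theta_k(w_k).
\]
Then $0\leq\widehat K\leq1$, $\widehat K=1$ on $[-\rho,\rho]$, and $|\widetilde\Theta_k|\leq(r+3)/(r+1)$. For the lattice index, the last bound holds because the Riemann sums of both Fej\'er kernels equal one, by Poisson summation. So $|\widetilde\Theta|\leq e^2$, and Bernstein's inequality for band-limited functions bounds the derivatives.

Up to a negligible error, $\Theta-\widetilde\Theta$ is now a superposition, of total weight at most $n^r$, of exponentials $e^{\ii y\cdot w}$ with $|y|\geq\rho$ and each $y_k$ in the range given above. For such $y$, the function $\eta:=(y\cdot\phi+g)/\sqrt n$ satisfies $|\eta|\leq(\pi+1)/2$. Therefore $n\Var(e^{\ii\eta})\geq cn\Var(\eta)\geq c\Lambda^{10}$. Lemma \ref{lem:lin}, applied to $\beta+\omega$ with $B=\Lambda$, bounds the total contribution by $n^re^{-p}$. This proves \eqref{eq:smooth}.

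\medskip
\emph{Step 3: decoupling the exceptional pairs.} For each $\xi\in\mathcal C$, choose $|t_\xi|\leq1/\tau$ and a complex number $c_\xi$ with $|c_\xi|=1$. If $t_\xi$ is good, let
\[
H(\xi;X):=c_\xi\widetilde\Theta(W(\phi))F_\beta e^{\ii W(g)},
\]
with $\widetilde\Theta$, $\phi$, and $\beta=\beta_\xi$ taken at $t_\xi$. For all other configurations, let $H(\xi;X):=0$. We claim that
\begin{align}
|\E H(\Xi;X)-\E H(\Xi';X)|\leq\en.\label{eq:chen}
\end{align}
We use the generator method of \cite{BB1992}. Let $(\xi_u)_{u\geq0}$ be the immigration--death process started at $\xi$, with unit death rate and stationary law that of $\Xi'$. For fixed $X$, put
\[
D(\xi,y;X):=\int_0^\infty e^{-u}\,\E\big[H(\xi_u+\delta_y;X)-H(\xi_u;X)\big]\rd u.
\]
Then $|D|\leq C$. Let $(\iota,y)$ be the values of $(1_{\Sigma_2},h_2)$ at $(X_1,X_2)$, and let $(\iota^*,y^*)$ be an independent copy. Integrating the backward equation and using exchangeability gives
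\[
\E H(\Xi;X)-\E H(\Xi';X)=N\big\{\E[\iota D(\Xi-\delta_y,y;X)]-\E[\iota^*D(\Xi,y^*;X)]\big\}.
\]
Let $X^-$ and $\Xi^-$ be obtained by deleting $X_1$ and $X_2$ from all sums and products. The two expectations in braces coincide once their first and last arguments are replaced by $\Xi^-$ and $X^-$. We bound the cost of this replacement, conditionally on the indicator being one.

By (F1), the first argument changes with probability at most $2np_2$. For the last argument, put $v_\xi:=\sum_{j\geq3}\beta_\xi(\cdot,X_j)$. Then
\[
|H(\xi;X)-H(\xi;X^-)|\leq\en+C\big(|v_\xi(X_1)|+|v_\xi(X_2)|+|\beta_\xi(X_1,X_2)|\big).
\]
The configurations $\xi$ that occur in $D$ now depend only on $X^-$, on $y$ or $y^*$, and on independent randomness. Given these, each of $X_1$ and $X_2$ has law $\nu$, by (F1). So the terms with $v_\xi$ contribute at most $C\,\E\max_\xi\|v_\xi\|_2$. This is at most $\en$, by (F3), \eqref{eq:norms}, and $|\mathcal C|\leq e^{8L^4}$.

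On $\Sigma_2$ we have $h_0=\beta_1=0$, so $|\beta_\xi|\leq n^{-1/2}$ by \eqref{eq:norms}. In the starred expectation, $(X_1,X_2)$ is independent of $\xi$, and $\|\beta_\xi\|_1\leq\Lambda/n$. Thus the last term also contributes at most $\en$. Since $Np_2\leq CL^2$, \eqref{eq:chen} follows.

\medskip
\emph{Step 4: Gaussian replacement.} For good $t$, apply Lemma \ref{lem:lind} with $B=L^C$, with $(\phi,g)$ in place of $\phi$, and with the function $\widetilde\Theta(w)e^{\ii w'}$. To evaluate $z^N$, write
\[
e^{\ii\beta}-1=(e^{\ii\alpha}-1)+(e^{\ii\beta_1}-1)+(e^{\ii\alpha}-1)(e^{\ii\beta_1}-1).
\]
The first term has mean $-\|\alpha\|_2^2/2$, up to an error at most $\|\alpha\|_\infty\|\alpha\|_2^2$. The third term is supported where $h_0=0$, so its mean is at most $\|\alpha-th_0\|_\infty\|\beta_1\|_1$ in modulus. Also $|\mu-1|^2\leq C\Lambda n^{-3}$. By \eqref{eq:norms},
\[
z^N=\exp\big\{N\E[e^{\ii th_1}-1]+\delta(t)+O(\Lambda/n)\big\},\quad|\delta(t)|\leq C\Lambda^{3/2}|t|\max(b,\sqrt n\,\sigma)\leq|t|\tau_*.
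\]
In particular, $|z|^N\leq C$.

In the resulting Gaussian expectation we return from $\widetilde\Theta$ to $\Theta$. In case (I), this is the argument of Step 2, with Lemma \ref{lem:lin} replaced by
\[
\big|\E e^{\ii y\cdot\zeta(\phi)+\ii\zeta(g)+\ii I(\alpha)}\big|\leq e^{-(|y|-\Lambda)^2/2},\qquad|y|\geq\rho.
\]
This holds because $I(\alpha)$ involves only the $\zeta_k$ with $k\notin\mathcal I$. In case (II), the expectation factorizes, and the same argument treats $k\neq1$. For $k=1$, the smoothness of $\widetilde\Theta_1$ gives $|\E\widetilde\Theta_1(\zeta_1)-\E\widetilde\Theta_1(W(s))|\leq\en$. We then return to $\Theta_1$ using $\cos^n(y/\sqrt n)\leq e^{-y^2/2}$ for $|y|\leq\pi\sqrt n/2$. In both cases,
\[
\big|e^{\ii tN\E[h_0]}\,\E[\widetilde\Theta(W(\phi))F_\beta e^{\ii W(g)}]-e^{\delta(t)}\varphi(t)\big|\leq\en.
\]
Since the $t_\xi$ and $c_\xi$ are arbitrary, this bound, \eqref{eq:smooth}, \eqref{eq:chen}, and Step 1 prove \eqref{eq:cf}.

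\medskip
\emph{Step 5: inversion.} Let $\Gamma$ be the set of integer combinations of $u_1,\ldots,u_d$, and of $\lambda/2$ in case (II), with coefficients at most $n^2$ in modulus. Let $\mathcal A:=\Gamma+[-n^3\tau,n^3\tau]$. Then $U^\circ\in\mathcal A$, and Chebyshev's inequality gives $\Prob[Z^\circ\notin\mathcal A]\leq C/n$. For $x\in\R$, put
\[
\mathcal J(x):=\big\{j\geq0:1/n\leq|x-y|/(2^j\tau)\leq n\text{ for some }y\in\mathcal A\big\}.
\]
We claim that $|\mathcal J(x)|\leq CL^3$.

The elements of $x-\Gamma$ are integer combinations of $d':=d+2$ fixed numbers, with coefficients at most $n^2$. By Cramer's rule, any $d'+1$ of them satisfy a nontrivial integer relation with coefficients at most $R:=d'!\,n^{2d'}$. So no $d'+1$ nonzero elements have moduli whose successive ratios all exceed $(d'+1)R$. The logarithms of the nonzero moduli therefore lie in $d'$ intervals of length $CL^2$. If $y\in\mathcal A$, then either $|x-y|\leq2n^3\tau$, or $|x-y|$ is within a factor two of one of these moduli. The claim follows.

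The function $\Psi(y):=\Phi(y)-\Phi(y/2)$ is Schwartz, has Fourier transform supported in $[-1,1]$, and satisfies $|\Psi(y)|\leq C\min(|y|,1/|y|)$. Put $\Psi_j(y):=\Psi(y/(2^j\tau))$. Then $\Phi(y/\tau)=1/2+\sum_{j\geq0}\Psi_j(y)$, and
\[
\sum_j|\Psi_j|\leq C,\qquad\|\widehat\Psi_j\|_1\leq C,\qquad\sum_j|\widehat\Psi_j(t)|\leq\frac{C}{|t|}1_{\{|t|\leq1/\tau\}}.
\]
For $\xi\in\mathcal C$, let $x_\xi:=x-\int y\,\xi(\rd y)$. For $y\in\mathcal A$, the terms $\Psi_j(x_\xi-y)$ with $j\notin\mathcal J(x_\xi)$ add up to at most $C/n$ in modulus. Apply Fourier inversion to the other terms, on the events $\{\Xi=\xi\}$ and $\{\Xi'=\xi\}$, and sum over $\xi\in\mathcal C$. The constant $1/2$ is handled by \eqref{eq:cf} at $t=0$. The same bound with $g=0$ gives $\Prob[\Xi\notin\mathcal C]\leq\en$, since $\Prob[\Xi'\notin\mathcal C]\leq1/n$. By \eqref{eq:cf}, the difference in the proposition is at most
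\[
CL^3\en+C\tau_*\int_{|t|\leq1/\tau}|\varphi(t)|\,\rd t.
\]
The last term vanishes if $\tau_*=0$, and is at most $\en$ otherwise, by Lemma \ref{lem:conc}.

\medskip
\emph{Step 6: rounding.} Let $h_2$ be arbitrary. Let $\varrho$ be the measure $\nu^2(\{h_2\in\cdot\}\cap\Sigma_2)$ without its atoms of mass at least $n^{-6}$. Choose $z_0<\cdots<z_m$, with $m\leq n^3$, such that each $\varrho((z_{j-1},z_j])$ is within $n^{-6}$ of $n^{-3}$, and the mass outside $(z_0,z_m]$ is at most $Cn^{-3}$. Define $h_2^-$ and $h_2^+$ on $\Sigma_2$ as follows. Keep the large atoms, round the other values in $(z_0,z_m]$ to the left or right endpoint of their interval, and set the remaining values to zero.

These kernels take at most $n^7$ values, and their laws differ by at most $Cn^{-3}$ in total variation. Hence the laws of the corresponding $Z^-$ and $Z^+$ differ by at most $C/n$. Moreover, $U^-\leq U_n\leq U^+$ and $Z^-\leq Z\leq Z^+$ outside events of probability $C/n$. By monotonicity and the result already proved, with $g=0$,
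\[
\E\Big|\Phi\Big(\frac{x-U_n}{\tau}\Big)-\Phi\Big(\frac{x-U^+}{\tau}\Big)\Big|\leq\E\Phi\Big(\frac{x-U^-}{\tau}\Big)-\E\Phi\Big(\frac{x-U^+}{\tau}\Big)+\frac Cn\leq\en.
\]
The same holds for $Z$ and $Z^+$. The result for $h_2^+$ now gives the result for $h_2$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{thm:null}]
We prove $\dK(U_n,Z)\leq\en$ in both cases of Lemma \ref{lem:cases}. For any variables $Y,Y'$, the usual smoothing inequality reads
\begin{align}
\dK(Y,Y')\leq2\dK(Y+\tau V,Y'+\tau V)+CQ(Y',\tau).\label{eq:ess}
\end{align}
To verify it, fix $v_0$ with $\Prob[|V|\leq v_0]\geq3/4$, and evaluate the smoothed difference at distance $v_0\tau$ from a point where $\dK(Y,Y')$ is nearly attained.

All large $\tau$ are admissible. If all $\tau>0$ are admissible, let $\tau\to0$ in Proposition \ref{prp:main}, with $g=0$, at the common continuity points of the two distribution functions. Otherwise, choose an admissible $\tau$ such that $\tau/4$ is not admissible. Then either $Q(J,\tau/4)<1/n$ or $\tau<4\tau_*$. In the first case, $Q(Z,\tau)\leq4/n$. In the second, $Q(Z,\tau)\leq\en$ by (F5) and Lemma \ref{lem:conc}. Proposition \ref{prp:main} and \eqref{eq:ess} conclude the proof.
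\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
In case (I), $Z$ is infinitely divisible. In case (II), it becomes so when the copy of $W(s)$ is replaced by a standard normal variable. By the Berry--Esseen theorem, this costs at most $Cn^{-1/2}$. The upper bound follows from the preceding proof.

For the lower bound, take $\X=G=\{-1,1\}$ and $h(x,y)=xy$. Then $U_n$ is an affine function of $S^2$, where $S:=\sum_iX_i$. Suppose that $\dK(S^2,D)\leq n^{-1/2}/50$ for an infinitely divisible law $D$. Let
\[
A:=\{k^2:0\leq k\leq3\sqrt n,\ k\equiv n\bmod 2\}.
\]
Then $|A|\leq2\sqrt n$ and $\Prob[S^2\in A]\geq8/9$. The atoms of the two laws differ by at most $n^{-1/2}/25$ each. So $D(A)\geq0.8$, and every atom of $D$ has mass at most $Cn^{-1/2}$.

An infinitely divisible law with an atom is a shifted compound Poisson law \citep[Theorem 27.4]{Sato1999}. Its intensity $\mu$ satisfies $e^{-\mu}\leq Cn^{-1/2}$. Adding one more independent jump changes the law by at most $C\mu^{-1/2}$ in total variation, which tends to zero. Hence, for large $n$, some $z\neq0$ satisfies $D(A-z)\geq0.7$. Then $D(A\cap(A-z))\geq1/2$, so $z$ is a difference of two elements of $A$ in at least $c\sqrt n$ ways. But the number of such representations is at most the number of divisors of $|z|\leq9n$, which is $o(\sqrt n)$. This is a contradiction.
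\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:power}]
Constants may now depend on $M$. The likelihood ratio is $\exp\{W(g)-\|g\|_2^2/2+R\}$. Taylor's formula shows that $R\leq C$ and $\E[R^2]\leq CL^6/n$. Since $\E e^{2W(g)}\leq C$, dropping $R$ changes the likelihood ratio by at most $CL^3n^{-1/2}$ in $L^1$. On the Gaussian side, the weight $\exp\{\zeta(g)-\|g\|_2^2/2\}$ turns the law of $Z_n$ into that of $Z_n(g)$.

Let $\chi$ be a cutoff equal to one on $[-C\sqrt L,C\sqrt L]$ and supported in twice that interval, with $|\chi^{(j)}|\leq(CL)^j$ for $j\leq L$. By Bernstein's inequality, replacing $e^w$ by $e^w\chi(w)$ in both weights costs at most $1/n$. The Fourier transform of $e^w\chi(w)$ is bounded by $e^{C\sqrt L}$. After $L$ integrations by parts, its mass outside $[-L^2,L^2]$ is at most $1/n$. Apply Proposition \ref{prp:main} to $yg$ for $|y|\leq L^2$, and integrate in $y$. For admissible $\tau$, under the alternative, this gives
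\[
\dK(U_n+\tau V,Z_n(g)+\tau V)\leq e^{C\sqrt L}n^{-1/2}.
\]
Finally, $|\E e^{\ii tZ_n(g)}|\leq|\E e^{\ii tZ_n}|$, and $Z_n(g)$ contains $J$ as an independent summand. So the smoothing is removed as in the proof of Theorem \ref{thm:null}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:stereo}]
If $a<1$, the density is $1+g_n/\sqrt n$, where $g_n\to g:=\kappa f'(0)x'\mu$ uniformly. If $a=1$, the statistic does not change when an observation is replaced by its antipode, so the density may be replaced by its even part. This has the same form, with $g:=\kappa^2f''(0)\{(x'\mu)^2-1/(q+1)\}/2$. In both cases, $g$ is a spherical harmonic of degree $k_v$, and $\|g\|_2^2$ is the stated noncentrality. Theorem \ref{thm:power} applies.

If $q\geq3$, then $h\in L^2$ and $\|h-h_0\|_2\to0$. So $(J-\E J)/n\to0$ in $L^2$, and the series in $Z_n(g_n)$ converges in $L^2$ to the series in (\textit{i}).

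If $q=2$, then $h\in L^1\setminus L^2$. Hence $\sigma\to\infty$, whereas $\max_k|\lambda_k|\leq\|h\|_1$ by (F1). The second fact gives $Z_n(g_n)-Z_n=O_{\Prob}(n)$. The first fact, (F5), and the bound $|\E e^{\ii tZ_n}|\leq(1+n^2t^2\sigma^2/2)^{-1/4}$ give $Q(Z_n,un)\to0$ for every fixed $u>0$. Thus $\dK(Z_n(g_n),Z_n)\to0$, and (\textit{ii}) follows from Theorems \ref{thm:null} and \ref{thm:power}.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Arak and Zaitsev(1988)]{AZ1988}
Arak, T.~V. and Zaitsev, A.~Yu. (1988). Uniform limit theorems for sums of independent random variables. \emph{Proc. Steklov Inst. Math.}, 174.

\bibitem[Barbour and Brown(1992)]{BB1992}
Barbour, A.~D. and Brown, T.~C. (1992). Stein's method and point process approximation. \emph{Stochastic Process. Appl.}, 43:9--31.

\bibitem[Bentkus and G\"otze(1999)]{BG1999}
Bentkus, V. and G\"otze, F. (1999). Optimal bounds in non-Gaussian limit theorems for $U$-statistics. \emph{Ann. Probab.}, 27:454--521.

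\bibitem[Choudhary and Kuchibhotla(2026)]{CK2026}
Choudhary, A. and Kuchibhotla, A.~K. (2026). On the L\'evy concentration function of Gaussian quadratic forms with applications to second order U-statistics. arXiv:2606.25441.

\bibitem[Dabrowski et~al.(2002)]{Dabrowski2002}
Dabrowski, A.~R., Dehling, H.~G., Mikosch, T., and Sharipov, O. (2002). Poisson limits for $U$-statistics. \emph{Stochastic Process. Appl.}, 99:137--157.

\bibitem[Ebner et~al.(2025)]{Ebner2025}
Ebner, B., Garc\'ia-Portugu\'es, E., and Verdebout, T. (2025). High-dimensional Sobolev tests on hyperspheres. arXiv:2501.10898.

\bibitem[Esseen(1968)]{Esseen1968}
Esseen, C.-G. (1968). On the concentration function of a sum of independent random variables. \emph{Z. Wahrsch. Verw. Gebiete}, 9:290--308.

\bibitem[Fern\'andez-de-Marcos and Garc\'ia-Portugu\'es(2024)]{FG2024}
Fern\'andez-de-Marcos, A. and Garc\'ia-Portugu\'es, E. (2024). A stereographic test of spherical uniformity. arXiv:2405.13531.

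\bibitem[Gin\'e(1975)]{Gine1975}
Gin\'e, E. (1975). Invariant tests for uniformity on compact Riemannian manifolds based on Sobolev norms. \emph{Ann. Statist.}, 3:1243--1266.

\bibitem[Gin\'e et~al.(2000)]{GLZ2000}
Gin\'e, E., Lata{\l}a, R., and Zinn, J. (2000). Exponential and moment inequalities for $U$-statistics. In \emph{High Dimensional Probability II}, pages 13--38. Birkh\"auser.

\bibitem[G\"otze(1979)]{Gotze1979}
G\"otze, F. (1979). Asymptotic expansions for bivariate von Mises functionals. \emph{Z. Wahrsch. Verw. Gebiete}, 50:333--355.

\bibitem[Gregory(1977)]{Gregory1977}
Gregory, G.~G. (1977). Large sample theory for $U$-statistics and tests of fit. \emph{Ann. Statist.}, 5:110--123.

\bibitem[Hall(1984)]{Hall1984}
Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. \emph{J. Multivariate Anal.}, 14:1--16.

\bibitem[Huang et~al.(2023)]{Huang2023}
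Huang, K.~H., Liu, X., Duncan, A.~B., and Gandy, A. (2023). A high-dimensional convergence theorem for U-statistics with applications to kernel-based testing. In \emph{Conference on Learning Theory}, pages 3827--3918.

\bibitem[Huang and Orbanz(2024)]{HO2024}
Huang, K.~H. and Orbanz, P. (2024). Slow rates of approximation of U-statistics and V-statistics by quadratic forms of Gaussians. arXiv:2406.12437.

\bibitem[Jammalamadaka and Janson(1986)]{JJ1986}
Jammalamadaka, S.~R. and Janson, S. (1986). Limit theorems for a triangular scheme of $U$-statistics with applications to inter-point distances. \emph{Ann. Probab.}, 14:1347--1358.

\bibitem[Kolmogorov(1956)]{Kolmogorov1956}
Kolmogorov, A.~N. (1956). Two uniform limit theorems for sums of independent random variables. \emph{Theory Probab. Appl.}, 1:384--394.

\bibitem[Leung and Drton(2018)]{LD2018}
Leung, D. and Drton, M. (2018). Testing independence in high dimensions with sums of rank correlations. \emph{Ann. Statist.}, 46:280--307.

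\bibitem[Paindaveine and Verdebout(2016)]{PV2016}
Paindaveine, D. and Verdebout, T. (2016). On high-dimensional sign tests. \emph{Bernoulli}, 22:1745--1769.

\bibitem[Sato(1999)]{Sato1999}
Sato, K. (1999). \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press.

\bibitem[Silverman and Brown(1978)]{SB1978}
Silverman, B. and Brown, T. (1978). Short distances, flat triangles and Poisson limits. \emph{J. Appl. Probab.}, 15:815--825.

\end{thebibliography}

\end{document}
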